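# Hamiltonian Monte Carlo with boundary reflections: a square-root law for the precision of exact trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hamiltonian Monte Carlo (HMC) with reflections samples a Gaussian restricted to a polytope along trajectories known in closed form, which robust implementations compute in multi-precision arithmetic. We ask how many bits one step requires, and prove three results. First, suppose that the polytope contains the mode of a standard Gaussian in dimension $n$ and that the start is warm. Then a step of duration $T$ needs $O(T\sqrt n)$ bits on average, plus a term logarithmic in $n$, $T$ and a geometric condition number, however many reflections occur. Second, on boxes the logarithmic term suffices. Third, the square root is necessary in general. For suitably scaled cross-polytopes centred at the mode, and standard simplices with the mode at a vertex, we find the exact asymptotics of the precision needed at stationarity to certify the sequence of facets hit. Its leading constant can be arbitrarily close to $\sqrt{2/\pi}$ times that of the upper bound. The lower bound concerns exact predicates, not the bias of low-precision samplers.

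**Key-words:** HMC, polytope, exact geometric computation, bit complexity, billiard

# 1 Introduction

## 1.1 Exact trajectories and their price

**HMC in a polytope.** For a Gaussian target, Hamilton's equations describe a harmonic oscillator, whose impacts on a hyperplane can be found explicitly [2]. Chevallier, Pion and Cazals [1] use this walk inside the volume algorithm of Cousins and Vempala [3]. Analyses of reflected dynamics count steps, reflections or oracle calls; see [4] and, recently, [5]. We study the length of the numbers involved.

**Robustness.** The authors of [1] report that double precision trajectories leave the polytope from dimension 10 onward. They therefore use iRRAM [6], which refines its inputs and intermediate values until each predicate is decided. A related strategy is used in [7]. We know of no bound, upper or lower, on the precision that such a computation needs as the dimension grows.

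Charging a fixed number of bits to each reflection gives an estimate proportional to the number of reflections. That number is already of order $n$ per step on a cube, and is unbounded at fixed $n$. The true answer turns out to be much smaller.

**Sensitivity to initial conditions.** The link between working precision and Lyapunov exponents is known for interval maps [8]. Flat walls alone produce no exponential instability, but flat walls combined with a force can, as for falling particles [9, 10]. The oscillator is integrable when the walls are parallel or perpendicular [11]. The linearisation of an impact under a force is classical [12].

Our upper bound is in the spirit of estimates of entropy by the square root of an averaged curvature [13]. Our treatment of corners follows the usual practice for maps with singularities [14]. What we add is an averaged identity that removes the number of reflections from the estimate, and two examples whose precision can be computed asymptotically.

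## 1.2 Contributions

The target is the standard Gaussian restricted to a polytope $K\subset\mathbb R^n$ with $0\in K$. A general isotropic Gaussian reduces to this case by dividing space and time by its standard deviation. In these units, the travel times chosen in [1] satisfy $T\le\sqrt2$. Logarithms are natural, so precisions should be divided by $\log 2$ to obtain bits.

1. In section 2, we show that at stationarity the expected precision is at most $T\sqrt{n-\mathbb E|q|^2}$ plus a logarithmic term. The bound allows a rounding error at every reflection, and extends to warm starts.

2. In section 3.1, we show that on a box only the logarithmic term remains. The cube, the main test case of [1], therefore hides the phenomenon.

3. In the rest of section 3, we treat the cross-polytope $\{\|q\|_1\le\theta n\}$ and its positive part, a simplex, for fixed $\theta<\sqrt{2/\pi}$ and $T$. At stationarity, each reflection on a facet not containing the origin asymptotically costs an explicit constant $\gamma(\theta)$. The expected precision is $(c(\theta)+o(1))T\sqrt n$, and $c(\theta)\to\sqrt{2/\pi}$ as $\theta\to0$.

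# 2 Precision of a trajectory in a general polytope

## 2.1 Orbits, itineraries and precision

Let $K$ be a bounded, full-dimensional polytope with $0\in K$. A facet $F$ has outward unit normal $\nu_F$, offset $b_F\ge0$ and *slack* $h_F(q)=b_F-\langle\nu_F,q\rangle$. Let $\pi_K$ be the probability density proportional to $e^{-|q|^2/2}$ on $K$, and let $\rho=\pi_K\otimes\mathcal N(0,I_n)$.

We write a state as $z=q+\mathrm ip\in\mathbb C^n$. Free motion is $z(t)=e^{-\mathrm it}z(0)$. An impact on a facet with normal $\nu$ and offset $b$ acts by
$$z\mapsto Rz+2b\nu,\qquad R=I-2\nu\nu^{\mathsf T}.$$
Both preserve $|z|$. We put no cap on the number of reflections.

An orbit is *regular* on $[0,T]$ if it starts and ends in the interior of $K$ and meets $\partial K$ finitely often, each time transversally and in the relative interior of a facet. Its *itinerary* is the sequence of facets hit. We write $t_1<\dots<t_N$ for the impact times, $\nu_k,b_k,R_k$ for the data of the facets hit, and $u_k>0$ for the incoming normal speeds.

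**Definition 1.** The *precision* $B(z)$ is the infimum of the $B\ge0$ such that all states within distance $e^{-B}$ of $z$ have regular orbits with the itinerary of $z$.

An algorithm that knows its input only to an accuracy coarser than $e^{-B(z)}$ cannot certify the itinerary, whatever arithmetic it uses. For upper bounds we also allow errors along the way.

**Definition 2.** An *$\eta$-orbit* of $z$ starts within distance $\eta$ of $z$ and follows the exact dynamics, except that just after each reflection its state may be moved by at most $\eta$, keeping the position in $K$.

Nearly coincident facets must have some cost, which we measure as follows. Let $\Lambda\ge1$ be the least number such that, for all $\delta>0$,
$$\pi_K(\text{some slack}\le\delta)\le\Lambda\delta,\qquad \pi_K(\text{two slacks}\le\delta)\le(\Lambda\delta)^2 .$$

**Remark 1.** Suppose that $K$ has $m$ facets, that $\pi_K$ has covariance at least $r^2I$, and that the angles between non-parallel normals have sine at least $\varphi$. Then $\Lambda\le\max(1,Cm/(r\sqrt\varphi))$. Indeed, the marginals of $\pi_K$ in dimensions one and two are log-concave, so their densities are at most $C/r$ and $C/r^2$. Two opposite slacks can both be at most $\delta$ only if $\delta\ge r$. Only $\log\Lambda$ will enter our bounds.

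## 2.2 Impacts: linearisation and flux

Let $z_k(t)$ be the free solution, defined for all $t$, that coincides with the orbit after its $k$-th impact. Then
$$z_k(t)=R_kz_{k-1}(t)+2b_ke^{-\mathrm i(t-t_k)}\nu_k. \tag{1}$$
The *linearised flow* acts on $d=\xi+\mathrm i\zeta$ by multiplication by $e^{-\mathrm it}$ between impacts, and at the $k$-th impact by
$$J_k(\xi+\mathrm i\zeta)=R_k\Big(\xi+\mathrm i\big(\zeta+\kappa_k\langle\xi,\nu_k\rangle\nu_k\big)\Big),\qquad \kappa_k=\frac{2b_k}{u_k}. \tag{2}$$
This formula is recovered in the proof of Lemma 2. At an impact time, values are taken just after the impact.

We use standard facts on billiard flows (see [15, Ch. 6]; a smooth potential changes nothing). The measure $\rho$ is invariant, and almost every orbit is defined for all times and regular on a given bounded interval. For $z\sim\rho$, a time interval $I$ and $f\ge0$, the *flux formula* reads
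$$\mathbb E\sum_{t_k\in I}f(z(t_k^-))=|I|\int_{\partial K}\pi_K(q)\,\mathbb E_{p\sim\mathcal N(0,I_n)}\big[f(q+\mathrm ip)\langle\nu,p\rangle_+\big]\,dS(q). \tag{3}$$

Take $f=2b/u$. The factor $u$ cancels, and the divergence theorem gives
$$\mathbb E\sum_{k=1}^N\kappa_k=T\int_{\partial K}\langle q,\nu\rangle\,\pi_K\,dS=T\mathcal P,\qquad \mathcal P:=n-\mathbb E_{\pi_K}|q|^2 . \tag{4}$$
In particular $0\le\mathcal P\le n$, whatever the number of impacts.

## 2.3 The upper bound

We call the initial state *$M$-warm* if its law is at most $M\rho$. Velocity resampling and the flow both preserve this property.

**Theorem 1.** *Let $0\in K$ and let $z$ be $M$-warm. There is a function $W(z)$ with*
$$\mathbb E\,W\le T\sqrt{M\mathcal P}+C\log\big(2nM\Lambda(1+T)\big)$$
*such that, almost surely, for every $\varepsilon\in(0,1]$, every $\varepsilon e^{-W}$-orbit of $z$ has the itinerary of $z$ and ends within $\varepsilon$ of the exact final state. In particular $B\le W$. The constant $C$ is absolute.*

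*Proof.* For $\lambda\ge1$, let $\|d\|_\lambda^2=\lambda^2|\xi|^2+|\zeta|^2$, so that $|d|\le\|d\|_\lambda\le\lambda|d|$. Between impacts,
$$\frac{d}{dt}\|d\|_\lambda^2=2(\lambda^2-1)\langle\xi,\zeta\rangle\le\frac{\lambda^2-1}{\lambda}\|d\|_\lambda^2 .$$
Up to the isometry $R_k$, the map $J_k$ is the time-$\kappa_k$ flow of $\dot\xi=0$, $\dot\zeta=\langle\xi,\nu_k\rangle\nu_k$. Along this flow, the derivative of $\|d\|_\lambda^2$ is at most $\|d\|_\lambda^2/\lambda$. Hence the linearised flow from time $s$ to time $t$ has Euclidean norm at most $\lambda e^{\Gamma(t)-\Gamma(s)}$, where
$$\Gamma(t)=\frac1{2\lambda}\Big((\lambda^2-1)t+\sum_{t_k\le t}\kappa_k\Big). \tag{5}$$

Choose $\lambda^2=1+M\mathcal P$. By (4), $\mathbb E\,\Gamma(T)\le TM\mathcal P/\lambda\le T\sqrt{M\mathcal P}$. Define $W$ by Lemma 2 below. By Lemma 1, $N\le TY$ and $\mathbb E\log Y\le C\log(2nM\Lambda(1+T))$, which bounds the remaining term of $W$. ∎

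### 2.3.1 Lemmas used in the proof

A regular orbit has *margin* $\alpha\in(0,1]$ if:

- (a) all slacks exceed $\alpha$ at times $0$ and $T$;
- (b) two slacks are never at most $\alpha$ at the same time;
- (c) $|\langle\nu_F,p\rangle|>\alpha$ whenever $h_F\le\alpha$.

Any number smaller than a margin is a margin. Let $\alpha$ be the largest margin of the form $2^{-j}$, and put $V=\max(1,|z|)$ and $Y=V/\alpha$. Both $V$ and $1/\alpha$ are at most $Y$.

**Lemma 1.** *If $N\ge1$, each of the $N+1$ arcs of the orbit lasts at least $1/Y$. Thus $N\le TY$. Moreover, for $z\sim\rho$ and $y\ge1$,*
$$\mathbb P(Y>y)\le\big(2n+32(1+T)\Lambda^2\big)/\sqrt y .$$

*Proof.* If an arc has an impact on $F$ at one end, then $h_F$ exceeds $\alpha$ somewhere on that arc. This follows from (a), (b) or (c), according to the nature of the other end. Slacks are $V$-Lipschitz in time, which proves the first claim.

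Now fix $\alpha'\le1\le V_0$. Call a state *critical* if two slacks are at most $3\alpha'$, or if exactly one slack $h_F$ is at most $3\alpha'$ and $|\langle\nu_F,p\rangle|\le2\alpha'$. Since $p$ and $q$ are independent under $\rho$, a state is critical with probability at most $14\Lambda^2\alpha'^2$.

Suppose $V\le V_0$, and consider the time grid of spacing $\alpha'/V_0$ starting at $0$. If (b) fails for $\alpha'$, the state at the preceding grid time is critical. The same is true if (c) fails for a facet $F$. Indeed, at the preceding grid time $h_F\le2\alpha'$. If no other slack is at most $3\alpha'$ then, no other facet is hit in between, so $|\langle\nu_F,p\rangle|$ changes by at most $\alpha'$.

There are at most $(1+T)V_0/\alpha'$ grid times, and (a) fails with probability at most $2\Lambda\alpha'$. By invariance,
$$\mathbb P(V\le V_0,\ \alpha'\text{ is not a margin})\le16(1+T)V_0\Lambda^2\alpha' .$$
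Take $V_0=y^{1/4}$ and $\alpha'=2V_0/y$; the claim is trivial if $\alpha'>1$. Finally, $\mathbb P(V>V_0)\le2n/V_0^2$, because $\mathbb E|z|^2\le2n$. ∎

**Lemma 2.** *Suppose that, for all $0\le s\le t\le T$, the linearised flow from $s$ to $t$ has norm at most $\lambda e^{\Gamma(t)-\Gamma(s)}$, where $\lambda\ge1$ and $\Gamma\ge0$ is nondecreasing. Then the conclusion of Theorem 1 on approximate orbits holds with*
$$W=\Gamma(T)+\log\big(100\,\lambda^2Y^5(N+1)^2\big).$$

*Proof.* Let $\eta=\varepsilon e^{-W}$. Denote the free arcs and impact times of an $\eta$-orbit by $\tilde z_k$ and $\tilde t_k$. Put $d_k=\tilde z_k-z_k$ and $D_k=|d_k(t)|$, which does not depend on $t$. Set $D_*=Y^{-5}/12$, $t_0=\tilde t_0=0$ and $t_{N+1}=T$.

Assume inductively that $D:=D_{k-1}\le D_*$ and $|\tilde t_{k-1}-t_{k-1}|\le2YD_*$.

*No spurious impact occurs.* Suppose that the slack $h_F$ of $\tilde z_{k-1}$ vanishes at a time $t\in[\tilde t_{k-1},\,t_k+2YD_*]$. At the nearest time of $[t_{k-1},t_k]$, the exact arc has $h_F\le3Y^2D_*\le\alpha$. Follow the exact arc in the direction in which $h_F$ decreases. By (c), we reach an end of the arc within time $3Y^3D_*$. By (a) and (b), that end is an impact on $F$.

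So $t$ is within $5Y^3D_*$ of this impact. Within that distance, the normal velocity of $\tilde z_{k-1}$ differs from the exact one at the impact by at most $6Y^4D_*\le\alpha/2$, so it has the same sign. Hence the perturbed arc moves away from the facet hit at $t_{k-1}$. It can meet only the facet hit at $t_k$, at most once and transversally. For $k=N+1$ it meets no facet up to time $T$.

*The expected impact occurs.* Let $k\le N$, drop the index $k$ from $b,u,\nu$, and write $\langle\nu,d_{k-1}(t_k)\rangle=y+\mathrm iv$. The slack of $\tilde z_{k-1}$ at time $t_k-\delta$ is
$$b-(b+y)\cos\delta+(u+v)\sin\delta=u\delta-y+r(\delta).$$
For $|\delta|\le2YD$ we have $|r(\delta)|\le2V\delta^2+D|\delta|\le10Y^3D^2\le D$. Since $uY>1$, there is a root $\delta=t_k-\tilde t_k$ in this range, and $|\delta-y/u|\le10Y^4D^2$.

By (1), before the rounding,
$$d_k(t_k)=R_kd_{k-1}(t_k)+2b(e^{-\mathrm i\delta}-1)\nu .$$
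Replacing $e^{-\mathrm i\delta}-1$ by $-\mathrm iy/u$ gives the map $J_k$. Including the rounding, we obtain
$$|d_k(t_k)-J_kd_{k-1}(t_k)|\le\eta+24Y^5D_{k-1}^2 .$$

*Accumulation of errors.* We claim that $D_k\le2\lambda(N+1)\eta e^{\Gamma(t_k)}$. This is clear for $k=0$. Assuming it for smaller indices, and propagating each error by the linearised flow, we get
$$D_k\le\lambda(N+1)e^{\Gamma(t_k)}\Big(\eta+96\lambda^2Y^5(N+1)^2\eta^2e^{\Gamma(T)}\Big).$$
The choice of $W$ makes the last bracket at most $2\eta$. The claimed bound is at most $\varepsilon D_*$, which closes both inductions and bounds the final error. ∎

# 3 Application: cube, simplex and cross-polytope

## 3.1 Cube: logarithmic precision suffices

**Theorem 2.** *If $K$ is a product of intervals containing $0$, then Theorem 1 holds without the term $T\sqrt{M\mathcal P}$.*

*Proof.* The linearised flow acts separately on each complex coordinate $z_j$. Use the moving orthonormal frame $(z_j,-\mathrm iz_j)/|z_j|$ of $\mathbb C$. In this frame, free motion is the identity.

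Consider an impact of coordinate $j$, at which $z_j$ changes from $b+\mathrm iu$ to $b-\mathrm iu$, up to a common sign. By (2), $J_k$ sends $-\mathrm iz_j^-$ to $-\mathrm iz_j^+$, and it preserves the real scalar product with $z_j$. It is therefore a shear, with coefficient at most $\|J_k\|\le1+2Y$.

The coefficients of successive shears add, so the linearised flow has norm at most $1+3TY^2$. Apply Lemmas 1 and 2 with $\Gamma=0$. ∎

## 3.2 Simplex and cross-polytope: the square root is attained

Fix $\theta\in(0,\sqrt{2/\pi})$ and consider
$$\mathcal C_n=\{\|q\|_1\le\theta n\},\qquad \mathcal S_n=\mathcal C_n\cap[0,\infty)^n .$$
Equivalently, these are the unit cross-polytope and the standard simplex, with a Gaussian of standard deviation $1/(\theta n)$ centred at the origin.

Let $\mu>0$ be the unique number for which the density $g(x)\propto e^{-x^2/2-\mu x}$ on $(0,\infty)$ has mean $\theta$. Integrating $g'=-(x+\mu)g$ gives $g(0)=\theta+\mu$. Define
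$$\beta=\frac{4\theta}{\mu},\qquad 2\cosh\gamma=2+\beta\quad(\gamma>0),\qquad c(\theta)=\frac{\mu\gamma}{\sqrt{2\pi}} .$$
Let $N_+$ be the number of impacts in $[0,T]$ on facets not containing the origin. These facets all have offset $b=\theta\sqrt n$.

**Theorem 3.** *Fix $\theta$ as above and $T>0$. Let $K=\mathcal S_n$ or $\mathcal C_n$, and $z\sim\rho$. As $n\to\infty$, the ratio $N_+/\sqrt n$ is bounded away from $0$ and $\infty$ in probability, and*
$$\frac{B}{N_+}\to\gamma\ \text{ in probability},\qquad \mathbb E\,B=(c(\theta)+o(1))\,T\sqrt n .$$
*Moreover $\Lambda\le n^{O(1)}$, and $c(\theta)\to\sqrt{2/\pi}$ as $\theta\to0$.*

The last limit follows from $\theta\mu\to1$ and $\gamma\sim\sqrt\beta$. From now on, constants may depend on $\theta$ and $T$.

**Folding.** Changing the signs of pairs $(q_i,p_i)$ folds the orbits in $\mathcal C_n$ onto those in $\mathcal S_n$, and carries one stationary law to the other. The two linearised flows differ only by these signs.

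A regular orbit in $\mathcal S_n$ unfolds to a regular orbit in $\mathcal C_n$, whose itinerary is determined by the parities of the impacts on the coordinate facets. So the precision in $\mathcal S_n$ is at least that in $\mathcal C_n$. We may therefore work in $\mathcal C_n$, where $N=N_+$, except when applying Lemma 2.

## 3.3 Typical impacts

At an impact, let $x_i=|q_i|$ and $v_i=\operatorname{sign}(q_i)p_i$, where $p$ is either the incoming or the outgoing momentum. Put
$$S_\pm(\tau)=\sum_i(x_i\pm\tau v_i)_-,\qquad a_-:=\max(-a,0),$$
and let $m_\pm(\tau)$ be the number of nonzero terms in this sum.

The impact is *typical* if $n^{-0.26}\le u\le\log n$ and if, for both momenta, both signs and all $\tau\in[n^{-0.9},n^{-0.4}]$,
$$\Big|\frac{4S_\pm(\tau)}{g(0)\,n\tau^2}-1\Big|\le\frac{C}{\log n},\qquad m_\pm(\tau)\le Cn\tau . \tag{6}$$

**Lemma 3.**

1. *The expected number of impacts per unit time is $(1+o(1))\mu\sqrt{n/2\pi}$. For both polytopes, $\Lambda\le n^{O(1)}$.*
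2. *For a suitable $C$ in (6), the expected number of atypical impacts in $[-1,T]$ is $o(1)$.*
3. *Each of the two flights adjacent to a typical impact lasts $(1+o(1))\,2u/(\mu\sqrt n)$, and the normals at its two ends differ by $o(1)$. These estimates are uniform.*

*Proof.* 1. Let $f_n$ be the density of $\sum x_i-\theta n$ under $g^{\otimes n}$. By the local limit theorem for bounded densities [16, Ch. VII], $\sqrt nf_n$ is uniformly bounded and converges pointwise to a positive constant. Under $\pi_K$, the vector $x=(|q_i|)_i$ has density
$$Z_n^{-1}e^{\mu(\sum x_i-\theta n)}\,\mathbf 1_{\{\sum x_i\le\theta n\}}\prod_i g(x_i),\qquad Z_n=\int_{-\infty}^0e^{\mu y}f_n(y)\,dy\sim\frac{f_n(0)}{\mu}.$$
The coarea formula gives $\int_{\partial K}\pi_K\,dS=\sqrt nf_n(0)/Z_n\sim\mu\sqrt n$, and (3) gives the rate.

The density of $x$ is at most $C\sqrt n\,g^{\otimes n}$, and $g$ is bounded. The slacks of $\mathcal S_n$ are the $x_i$ and $(\theta n-\sum x_i)/\sqrt n$. In $\mathcal C_n$, the latter is the smallest slack, and the second smallest exceeds it by $2\min_ix_i/\sqrt n$. Union bounds now give $\Lambda\le n^{O(1)}$.

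2. Normalise the measure in (3) to a probability. Then $u$ has density $ue^{-u^2/2}$. So the expected number of impacts with $u$ outside the required range is $O(n^{0.5-0.52})$.

Under this measure, $x$ has the law $g^{\otimes n}$ conditioned on $\sum x_i=\theta n$. Thus $(x_1,\dots,x_{n-1})$ has density at most $C\sqrt n$ relative to $g^{\otimes(n-1)}$. The vector $v$, incoming or outgoing, is independent of $x$. On $\{u\le\log n\}$ it has density at most $C\log n$ relative to the standard Gaussian. It therefore suffices to prove (6) for independent variables, with a failure probability smaller than every power of $n$, using no information on $x_n$.

We may truncate all $|v_i|$ at $\log n$. Each summand of $S_\pm$ then lies in $[0,\tau\log n]$, and the last one is negligible. Since $g$ is Lipschitz,
$$\mathbb E(x_i\pm\tau v_i)_-=\tfrac14g(0)\tau^2+O(\tau^3),\qquad \mathbb P(x_i\pm\tau v_i<0)=O(\tau).$$
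For fixed $\tau$, Chernoff's inequality gives (6) except with probability $C\exp(-cn\tau/\log^3n)$, and $n\tau\ge n^{0.1}$. Both $S_\pm$ and $m_\pm$ are nondecreasing in $\tau$, so a geometric grid of ratio $1+1/\log n$ covers the whole range.

3. Start from the outgoing state, for which $\sum v_i=-\sqrt n\,u$, and put $\tau=\tan t$. Then
$$\|q(t)\|_1=\frac{\theta n-\tau\sqrt n\,u+2S_+(\tau)}{\sqrt{1+\tau^2}} .$$
The flight continues as long as
$$\frac{2S_+(\tau)}{\tau}-\theta n\,\frac{\sqrt{1+\tau^2}-1}{\tau}<\sqrt n\,u .$$
By convexity, $S_+(\tau)/\tau$ is nondecreasing. For $\tau\le n^{-0.9}$ the left side is thus $O(n^{0.1})$, while the right side is at least $n^{0.24}$. In the range of (6), the left side is $(1+o(1))\mu n\tau/2$, because $g(0)-\theta=\mu$. This gives the duration.

The sign vectors at the two ends of the flight differ in $m_+(\tau)=O(\sqrt n\log n)$ places, so the unit normals differ by $o(1)$. The preceding flight is handled by time reversal. ∎

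**Lemma 4.** *The ratio $N_+/\sqrt n$ is bounded away from $0$ and $\infty$ in probability. If $U=n^{-1/2}\sum_{k\le N_+}(1+1/u_k)$, then $\mathbb E[U\mathbf 1_{E_n}]\to0$ for any events $E_n$ with $\mathbb P(E_n)\to0$.*

*Proof.* Consider the total duration of the flights that follow typical impacts in $[0,T]$. It is always at most $T+o(1)$. By Lemma 3 and $\mathbb Eu=\sqrt{\pi/2}$, its expectation is $T+o(1)$. Hence it tends to $T$ in probability, and $n^{-1/2}\sum u_k\to\mu T/2$ in probability.

Also, $\mathbb E\sum u_k^2$ and $\mathbb EN_+$ are $O(\sqrt n)$. The first claim follows from $N_+\ge(\sum u_k)^2/\sum u_k^2$.

Now fix $\epsilon\in(0,1)$. Impacts with $u_k<\epsilon$ contribute $O(\epsilon)$ to $\mathbb EU$. Atypical impacts with $u_k\ge\epsilon$ contribute $o(1)$. Each remaining impact is followed by a flight of duration at least $c\epsilon/\sqrt n$, so together they contribute at most $C/\epsilon^2$ to $U$, for every orbit. Let $n\to\infty$, then $\epsilon\to0$. ∎

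## 3.4 Proof of Theorem 3

With probability $1-o(1)$, all impacts in $[-1,T]$ are typical, $N_+\ge1$, $|z|\le\sqrt n\log n$ and $Y\le n^{O(1)}$. We work on this event.

From now on, $t_0<0$ denotes the last impact before time $0$, and $\Delta_k$ is the duration of the flight following impact $k$. By Lemma 3, uniformly in $1\le k\le N$,
$$\frac{\Delta_k}{\Delta_{k-1}}\to1,\qquad \kappa_k\Delta_{k-1}\to\beta,\qquad |\nu_k-\nu_{k-1}|\to0, \tag{7}$$
and all these durations lie between $cn^{-0.76}$ and $C\log n/\sqrt n$. The middle limit is the key point: a slow impact amplifies errors more, but comes with a proportionally shorter flight.

**Upper bound.** During flight $k$, put $X=|\xi|$ and $Z=\Delta_k|\zeta|$. A flight, or part of one, changes $(X,Z)$ to at most $(X+Z,\ Z+\Delta_k^2X)$. By (2) and (7), a flight followed by an impact is dominated entrywise by
$$(1+o(1))\begin{pmatrix}1&1\\ \beta&1+\beta\end{pmatrix}.$$
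This positive matrix has trace $2+\beta$ and determinant $1$, so its spectral radius is $e^\gamma$.

Passing from $(|\xi|,|\zeta|)$ to $(X,Z)$ and back costs a factor $O(n^{0.76})$. Thus, for either polytope, Lemma 2 applies with $\lambda=n$ and with $\Gamma(t)$ equal to $\gamma+o(1)$ times the number of impacts up to time $t$ on facets not containing the origin. We obtain
$$B\le(\gamma+o(1))N_++O(\log n).$$

**Lower bound.** Fix $\gamma'\in(0,\gamma)$, and suppose that $B<\gamma'N$. Then all the initial states
$$z+r\,\mathrm ie^{\mathrm it_0}\nu_0,\qquad 0\le r\le e^{-\gamma'N},$$
have the same itinerary. For $1\le k\le N$, their impact times $t_k(r)$ and incoming states $q_k(r)+\mathrm ip_k(r)$ are smooth in $r$. We keep $t_0$ and $\nu_0$ fixed. We will show that the last impact point slides off its facet.

Put $a_0=1/(2b)$ and $a_k=(-1)^k\,dt_k/dr$. Differentiating (1) gives
$$\partial_rz_{k-1}(t)=2\mathrm ib\sum_{j=0}^{k-1}(-1)^ja_j\,e^{-\mathrm i(t-t_j)}R_{k-1}\cdots R_{j+1}\nu_j . \tag{8}$$
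Write $\xi_k+\mathrm i\zeta_k$ for its value at $t=t_k$. Differentiating $\langle\nu_k,q_k\rangle=b$ gives $\langle\nu_k,\xi_k\rangle+u_k\,dt_k/dr=0$. This is the scalar recursion
$$a_k=\sum_{d=1}^kH_{k,d}\,a_{k-d},$$
with
$$H_{k,d}=\frac{2b}{u_k}\sin(t_k-t_{k-d})\,(-1)^{d-1}\big\langle R_{k-1}\cdots R_{k-d+1}\nu_{k-d},\ \nu_k\big\rangle .$$

Call $r$ *admissible* if, for all $k$,
$$|t_k(r)-t_k(0)|\le n^{-0.8},\qquad |u_k(r)-u_k(0)|\le n^{-0.3}.$$
These are relative changes $o(1)$ of the durations and speeds, and the normals do not depend on $r$. So the estimates (7) persist for admissible $r$ along the flights between $t_0$ and $t_N$.

For fixed $d$, the signed scalar product in $H_{k,d}$ tends to $1$, because the normals involved agree up to $o(1)$ and $R_j\nu_j=-\nu_j$. Hence $H_{k,d}\to\beta d$, uniformly in $k$ and $r$. For large $n$ and all $d\le k$, (7) also gives
$$|H_{k,d}|\le\frac{2b}{u_k}(t_k-t_{k-d})\le2\beta d\,e^{\gamma'd/2}. \tag{9}$$
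Lemma 5 below now yields
$$0<a_j\le Ce^{-\gamma'(k-j)}a_k\qquad(0\le j\le k\le N). \tag{10}$$

By (8), (9) and (10), $|\xi_k|\le Cu_ka_k$ and $|\zeta_k|\le C\sqrt n\,a_k$. Moreover,
$$\frac{dq_k}{dr}=\xi_k+(-1)^ka_kp_k,\qquad \frac{dp_k}{dr}=\zeta_k-(-1)^ka_kq_k . \tag{11}$$
Let $\tau(r)=\int_0^ra_N$. While $r$ remains admissible, each $t_k$ moves by at most $C\tau$. Each $p_k$ moves by at most $C\tau\sqrt n\log n$, since $|q_k|\le|z|+1$.

By continuity, admissibility therefore persists as long as $\tau\le\tau_0:=n^{-0.9}$. By (10), $a_N\ge ce^{\gamma'N}/\sqrt n$. So $\tau$ reaches $\tau_0$ at some $r\le Cn^{-0.4}e^{-\gamma'N}$, which lies in our interval. At this value of $r$, integrating (11) gives
$$q_N(r)=q_N(0)+(-1)^N\tau_0\,p_N(0)+w,\qquad |w|\le C\tau_0\log n .$$

The points $q_N(r)$ and $q_N(0)$ lie on the same facet, so their coordinates have the same signs. With the notation of section 3.3 for the unperturbed impact, and the sign $\pm=(-1)^N$, this forces $|w_i|\ge(x_i\pm\tau_0v_i)_-$ for every $i$. By (6) and the Cauchy–Schwarz inequality,
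$$cn\tau_0^2\le S_\pm(\tau_0)\le\sqrt{m_\pm(\tau_0)}\;|w|\le C\sqrt{n\tau_0}\;\tau_0\log n .$$
Thus $n^{0.1}=n\tau_0\le C\log^2n$, which is false for large $n$. Hence $B\ge\gamma'N_+$. Together with the upper bound and Lemma 4, this proves that $B/N_+\to\gamma$ in probability.

**Expectation.** Apply Lemma 2 with (5) and $\lambda=\sqrt n$. Impacts on facets through the origin have $\kappa=0$, so almost surely
$$B+N_+\le C\sqrt n\,(1+U)+C\log(nY).$$
By Lemmas 1, 3 and 4, events of vanishing probability contribute $o(\sqrt n)$ to the expectation of the right side. Therefore $\mathbb EB=\gamma\,\mathbb EN_++o(\sqrt n)$. The first part of Lemma 3 completes the proof. ∎

### 3.4.1 Lemma used in the proof

**Lemma 5.** *Let $2\cosh\gamma=2+\beta$ and $0<\gamma'<\gamma$. Suppose that $a_0>0$ and $a_k=\sum_{d=1}^kH_{k,d}a_{k-d}$, where the coefficients depend on $n$ and satisfy $|H_{k,d}|\le2\beta de^{\gamma'd/2}$. Suppose also that $H_{k,d}\to\beta d$ for each fixed $d$, uniformly in $k$. Then (10) holds for all large $n$, with $C$ depending only on $\beta$ and $\gamma'$.*

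*Proof.* Put $A_k=\beta\sum_{j<k}(k-j)a_j$. Then $A_0=0$, $A_1=\beta a_0$, and
$$A_{k+1}=2A_k-A_{k-1}+\beta a_k\qquad(k\ge1).$$
Since $\gamma'<\gamma$, we can choose $\epsilon\in(0,\frac12)$ with $2-e^{-\gamma'}+(1-\epsilon)\beta\ge e^{\gamma'}$. We prove by induction on $k\ge1$ that
$$A_k\ge e^{\gamma'}A_{k-1}\qquad\text{and}\qquad|a_k-A_k|\le\epsilon A_k .$$

The first inequality is clear for $k=1$. Assume it up to index $k$, and assume the second up to index $k-1$. Then $0<a_{k-d}\le Ce^{-\gamma'd}A_k$ for $1\le d\le k$, and so
$$|a_k-A_k|\le CA_k\sum_{d=1}^k|H_{k,d}-\beta d|\,e^{-\gamma'd}.$$
By dominated convergence, the sum tends to $0$ uniformly in $k$. This gives the second inequality at index $k$ for large $n$. The recurrence for $A_{k+1}$ and the choice of $\epsilon$ then give the first at index $k+1$. The two inequalities imply (10). ∎

# 4 Conclusion

For a Gaussian whose mode lies in the polytope, and from a warm start, the precision of an exact HMC step is controlled by the quantity $\mathcal P\le n$ rather than by the number of reflections. On average, $O(T\sqrt n)$ bits suffice up to a logarithmic term. The simplex and the cross-polytope show that no certified method can do with fewer in general, although the cube needs only the logarithmic term.

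Our lower bound is about determining an individual trajectory. It does not say that a sampler run at lower precision has a noticeably wrong distribution.

Two questions remain. The first is the best universal constant in front of $T\sqrt n$ at stationarity, for polytopes with polynomially bounded $\Lambda$. Theorems 1 and 3 place it between $\sqrt{2/\pi}$ and $1$. The second concerns polytopes with polynomially many facets and the mode near the centroid. Our simplex has its mode at a vertex, and our cross-polytope has $2^n$ facets, so a smaller precision may suffice in that class.
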